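# The Optimal Exponent of Social Learning: Hypercontractivity and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nodes of a network observe private streams governed by one of $M$ hypotheses. Each node knows its own likelihoods, but the dependence between the streams is only partly known, and the links may be noisy. We determine how fast a protocol can reject a wrong hypothesis without becoming overconfident. The answer covers every strongly connected network of discrete memoryless links, and every model of dependence that is closed under local processing and independent repetition. It is a max-min of weighted local divergences and link divergences. The minimum is over cuts of the network, and the maximum is over the hypercontractivity ribbon of the model.**

**With perfect links, consensus on log-beliefs attains this exponent once the observations are suitably weighted. It also attains the minimax error exponent of a fusion center that sees all the data. A weighted sum of local divergences, known as the rate of one particular rule, is thus the form of the fundamental limit.**

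## I. Introduction

Five friends recommend the same restaurant. Have we heard five opinions, or one review repeated five times? We may know how reliable each friend is, and even who reads the same newspapers, but we rarely know how their impressions are jointly distributed. Counting every opinion in full makes us overconfident. Keeping only the best one may waste what the others know.

Designers of sensor networks face the same choice. Sensors are calibrated one at a time, but once deployed they share interference in ways that are known only roughly. Their evidence must then cross unreliable links. How much of it can reach a given node?

Lalitha, Sarwate and Javidi [1] studied this kind of problem when only the local likelihoods are known. They replaced the averaging of beliefs in [3] by averaging of log-beliefs (see also [4]). Under their rule the belief in a wrong hypothesis decays with exponent $\sum_i v_iD_i$ [2], where $D_i$ is the divergence at node $i$ and $\mathbf v$ is the vector of eigenvector centralities. They asked for the optimal exponent, and for a converse in terms of the local divergences.

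Mitra et al. [5] later reached $\max_iD_i$ with a different rule. For independent nodes, Huang and Wang [6] and Bordignon et al. [7] reached the centralized error exponent by reweighting the observations; [7] also treats a case of highly dependent data. Scala et al. [8] pointed out that any rate of rejection can be manufactured by raising beliefs to a power. The question therefore needs either a constraint on overconfidence or a formulation in terms of error probability. We treat both.

Our main result is that the optimal rate of rejection at node $j$ is

$$\max_{\mathbf w\in\mathcal R}\ \min_{S\ni j}\Big[\sum_{i\in S}w_iD_i+\sum_{e\text{ entering }S}C_e\Big].$$

Here $C_e$ measures the quality of link $e$. The convex set $\mathcal R$ depends only on what is known about the dependence between nodes. The converse holds almost surely, for every protocol that is not overconfident and every admissible joint law of the data.

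The classical theory of testing under communication constraints [9] assumes that the joint laws are known. Its explicit solutions concern zero rate [10] or special joint laws [9], [11]. Ling and Scarlett [12] gave max-flow bounds for sending a message from one source across a noisy network. In our problem the evidence is spread over all nodes and overlaps in an unknown way, and bounding each cut separately does not give the right answer.

Several of our tools are borrowed. The set $\mathcal R$ is a hypercontractivity ribbon [13]–[15], and Lemma 2 is a form of the known link between hypercontractivity and small sets. The constant $C_e$ and the idea of confirming a tentative decision come from Burnashev [16] and Yamamoto and Itoh [17]. Our constraint on overconfidence is the usual validity condition for p-values, which we enforce with e-values [18].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Vectors are in bold, logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. All spaces are standard Borel.

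## II. Problem Statement

There are $n$ nodes and a set $\Theta$ of $M\ge2$ hypotheses. Under $\theta$, the stream $X_i=(X_i^{(t)})_{t\ge1}$ of node $i$ is i.i.d. with law $f_i(\cdot;\theta)$. As in [1], this does not specify the joint law of the streams. They may be dependent, also across different times, as when one source repeats another with a delay. Put

$$\lambda_i^{\theta',\theta}=\log\frac{f_i(\cdot;\theta')}{f_i(\cdot;\theta)},\qquad D_i(\theta',\theta)=D\big(f_i(\cdot;\theta')\,\|\,f_i(\cdot;\theta)\big).$$

### A. Dependence models and their ribbons

A *dependence model* is a nonempty collection $\mathcal L$ of laws of tuples $(Y_1,\dots,Y_n)$ that is closed under two operations.

1. *Local processing:* each $Y_i$ is passed through its own independent channel.
2. *Independent repetition:* finitely or countably many independent tuples with laws in $\mathcal L$ are drawn, and node $i$ receives the $i$-th entry of each.

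Examples are all laws, all product laws, all laws with a given dependency graph, and all laws obtained by local processing of i.i.d. copies of a given noise vector. Every model contains the product laws. We write $\mathcal L_\theta$ for the laws of $(X_1,\dots,X_n)$ in $\mathcal L$ under which each $X_i$ is i.i.d. $f_i(\cdot;\theta)$.

The *ribbon* $\mathcal R$ of $\mathcal L$ is the set of $\mathbf w\in\mathbb R_+^n$ such that

$$\log\mathbb E\exp\Big(\sum_iw_ih_i(Y_i)\Big)\le\sum_iw_i\log\mathbb E\,e^{h_i(Y_i)}\tag{1}$$

for all laws in $\mathcal L$ and all bounded $h_i$. It is closed and convex, it contains the unit vectors, and by Jensen's inequality it lies in $[0,1]^n$. By truncation, (1) extends to all $h_i$ with $\mathbb Ee^{h_i}<\infty$, and it implies

$$\Pr(Y_i\in A_i\text{ for all }i)\le\prod_i\Pr(Y_i\in A_i)^{w_i}.\tag{2}$$

For $\mathbf d\in\mathbb R^n_+$, let $\sigma(\mathbf d)=\max_{\mathbf w\in\mathcal R}\mathbf w\cdot\mathbf d$.

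### B. Protocols and sound beliefs

Each directed link $e=(i,k)$ is either a discrete memoryless channel $V_e$ with finite alphabets, or a *perfect* link that delivers any message. Let

$$C_e=\max_{a,a'}D\big(V_e(\cdot|a)\,\|\,V_e(\cdot|a')\big),$$

with $C_e=\infty$ for a perfect link. Let $C(S)$ be the sum of $C_e$ over the links that enter $S$ from outside. We represent each channel output as a function of the input and an independent random seed.

At time $t$, each node takes an observation and sends one input on each outgoing link. The inputs may depend on everything it has seen and on private randomness. It then receives the outputs of its incoming links and announces a probability vector $\mathbf q_i^{(t)}$ on $\Theta$. The network has *feedback* if each sender also sees the outputs of its links. This is automatic for noiseless links.

A protocol is *sound* if there is a constant $B$ such that

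$$Q\big(q_j^{(t)}(\theta)\le\delta\big)\le B\delta\qquad\text{for all }j,\ t,\ \theta,\ \delta>0,\ Q\in\mathcal L_\theta.\tag{3}$$

Thus the true hypothesis rarely receives a small belief. A correctly specified Bayesian posterior with a uniform prior satisfies this inequality with $B=M$.

Our protocols keep statistics $\ell_j^{(t)}(\theta',\theta)$, the evidence for $\theta'$ against $\theta$, and announce

$$q_j^{(t)}(\theta)\propto\frac1{G_j^{(t)}(\theta)},\qquad G_j^{(t)}(\theta)=1+\sum_{\theta'\ne\theta}e^{\ell_j^{(t)}(\theta',\theta)}.\tag{4}$$

Suppose that, for all $j$ and $\theta'\ne\theta$,

$$\sup_t\ \sup_{Q\in\mathcal L_\theta}\mathbb E_Q\,e^{\ell_j^{(t)}(\theta',\theta)}<\infty.\tag{5}$$

Since $G(\theta)/G(\theta^*)\le1/q(\theta)\le MG(\theta)$, Markov's inequality shows that (4) is sound. Under any $P\in\mathcal L_{\theta^*}$, the Borel–Cantelli lemma also gives $G_j^{(t)}(\theta^*)\le t^2$ for all large $t$. Hence

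$$\liminf_{t\to\infty}-\frac1t\log q_j^{(t)}(\theta)\ \ge\ \liminf_{t\to\infty}\frac1t\,\ell_j^{(t)}(\theta^*,\theta)\qquad P\text{-a.s.}\tag{6}$$

### C. Mathematical Assumptions

**Assumption 1.** *The network is strongly connected, and $C_e>0$ for every link.*

**Assumption 2.** *At each node the laws $f_i(\cdot;\theta)$ are mutually absolutely continuous, and their likelihood ratios have finite moments of all orders.*

This covers bounded likelihood ratios, Gaussian shifts and Poisson counts.

**Assumption 3.** *For every $\theta'\ne\theta$, some node has $D_i(\theta',\theta)>0$.*

**Fact 1** (Perron–Frobenius)**.** *An irreducible aperiodic stochastic matrix $W$ has a positive stationary distribution $\mathbf v$, and $r_{ji}(k):=(W^k)_{ji}/v_i$ satisfies $\sum_{k\ge1}|r_{ji}(k)-1|<\infty$.*

## III. Analysis

### A. The optimal rate of rejection

Define

$$K_j(\theta^*,\theta)=\max_{\mathbf w\in\mathcal R}\ \min_{S\subseteq[n]:\,j\in S}\Big[\sum_{i\in S}w_iD_i(\theta^*,\theta)+C(S)\Big].\tag{7}$$

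This is finite because $C([n])=0$.

**Theorem 1.** *Let $\mathcal L$ be any dependence model, and let Assumptions 1–3 hold.*

*(a) Every sound protocol, with or without feedback, satisfies*

$$\limsup_{t\to\infty}-\frac1t\log q_j^{(t)}(\theta)\le K_j(\theta^*,\theta)\qquad P\text{-a.s.}$$

*for all $j$, all $\theta\ne\theta^*$ and all $P\in\mathcal L_{\theta^*}$.*

*(b) With feedback, there is a single sound protocol for which $-\frac1t\log q_j^{(t)}(\theta)\to K_j(\theta^*,\theta)$, $P$-a.s., for all $\theta^*$, $\theta\ne\theta^*$, $j$ and $P\in\mathcal L_{\theta^*}$.*

*(c) Without feedback, for each $\theta^*$ there is a sound protocol that attains this limit for all $\theta\ne\theta^*$, $j$ and $P\in\mathcal L_{\theta^*}$.*

*Proof of (a):* We build a world in which $\theta$ is true, but each node is deceived for a chosen fraction of the time. Write $D_i=D_i(\theta^*,\theta)$ and $K=K_j(\theta^*,\theta)$.

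*Choosing the fractions.* Cuts with $C(S)=\infty$ can be dropped from (7). By the minimax theorem, some distribution $\mu$ on the remaining cuts satisfies

$$K=\max_{\mathbf w\in\mathcal R}\sum_S\mu(S)\Big[\sum_{i\in S}w_iD_i+C(S)\Big].$$

Let $x_i=\mu\{S:i\in S\}$, so that $x_j=1$. A link $(i,k)$ enters $S$ with $\mu$-probability at least $x_k-x_i$. Therefore

$$K\ge\sigma(x_1D_1,\dots,x_nD_n)+\kappa,\qquad\kappa:=\sum_{e=(i,k):\,x_i<x_k}(x_k-x_i)C_e.\tag{8}$$

In particular, every link in this sum has $C_e<\infty$.

*Imitating the observations.* Fix $\epsilon>0$ and a large $t$. Let $t_i=\lfloor x_it\rfloor$ and $d_i=x_iD_i+\epsilon$. Draw $X\sim P$, and define

$$A_t=\Big\{\sum_{s\le t_i}\lambda_i^{\theta^*,\theta}(X_i^{(s)})\le td_i\ \text{ for all }i\Big\}.$$

By the strong law at each node, $A_t$ holds for all large $t$, almost surely.

Apply Lemma 3 of the appendix to the first $t_i$ observations of each node, and continue the resulting streams with private samples from $f_i(\cdot;\theta)$. This gives streams $X'$ with a law in $\mathcal L_\theta$, and an event $H$ independent of $X$. On $H\cap A_t$, the streams $X_i'$ and $X_i$ agree up to time $t_i$, for every $i$. By (8) and $\mathcal R\subseteq[0,1]^n$,

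$$\Pr(H)\ge e^{-t(\sigma(\mathbf d)+\epsilon)}\ge e^{-t(K-\kappa+(n+1)\epsilon)}.\tag{9}$$

*Imitating the links.* Run the protocol twice with the same private randomness, the first run on $X$ and the second on $X'$. Call the use of link $(i,k)$ at time $s$ *crossing* if $t_i<s\le t_k$. At a non-crossing use, both runs use the same seed. At a crossing use, both runs receive the same output $y$.

Let $a$ and $a'$ be the inputs of the two runs at a crossing use. Under the law $\mathbb P_1$ we draw $y$ from $V_e(\cdot|a)$, and under $\mathbb P_2$ from $V_e(\cdot|a')$. Under $\mathbb P_1$, the first run is a true run under $P$ and is independent of $H$. Under $\mathbb P_2$, the second run is a true run under a law in $\mathcal L_\theta$. Moreover,

$$L:=\log\frac{d\mathbb P_1}{d\mathbb P_2}=\sum_{\text{crossing uses}}\log\frac{V_e(y|a)}{V_e(y|a')}.$$

Crossing uses occur only on the links in (8), so the summands are bounded. Under $\mathbb P_1(\cdot\,|H)$, each has conditional mean at most $C_e$ given the past. These bounds add up to $t\kappa+O(1)$. Azuma's inequality gives $\eta>0$ such that, for large $t$,

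$$\mathbb P_1\big(L>t(\kappa+\epsilon)\,\big|\,H\big)\le e^{-\eta t}.\tag{10}$$

On $H\cap A_t$, each node $k$ has the same history in both runs up to time $t_k$. This follows by induction on time. A use of $(i,k)$ at time $s\le t_i$ has the same input and seed in both runs, and hence the same output. This also covers the feedback to node $i$. Any other use with $s\le t_k$ is crossing, and its output is common by construction.

Since $t_j=t$, the beliefs $q$ and $q'$ that node $j$ assigns to $\theta$ at time $t$ in the two runs coincide on $H\cap A_t$. Combining (3), (9) and (10),

$$\begin{aligned}B\delta\ \ge\ \mathbb P_2(q'\le\delta)&\ge e^{-t(\kappa+\epsilon)}\,\mathbb P_1\big(H,\ A_t,\ q\le\delta,\ L\le t(\kappa+\epsilon)\big)\\&\ge e^{-t(K+(n+2)\epsilon)}\big[P(A_t,\ q\le\delta)-e^{-\eta t}\big].\end{aligned}$$

Take $\delta=e^{-t(K+(n+3)\epsilon)}$. Then $P(A_t,\,q\le\delta)\le Be^{-\epsilon t}+e^{-\eta t}$, which is summable. The Borel–Cantelli lemma bounds the limsup by $K+(n+3)\epsilon$, and $\epsilon$ is arbitrary. ■

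*Proof of (b) and (c):* The nodes repeatedly agree on a candidate and then try to refute it. Any node that sees evidence against the candidate raises an alarm, which spreads.

Time is divided into epochs $m=1,2,\dots$. Epoch $m$ consists of a preamble of $O(m)$ slots, followed by $m$ blocks of $m$ slots each. Put $\epsilon_m=m^{-1/4}$. Let $\bar C_e$ be the smaller of $C_e$ and $\max_{\theta',\theta}\sum_iD_i(\theta',\theta)$. Replacing $C_e$ by $\bar C_e$ does not change (7).

*The tests.* Node $i$ passes the *data test* for $\theta'$ in a block if

$$\sum_{s\in\text{block}}\lambda_i^{\theta',\theta}(X_i^{(s)})\ge m\big(D_i(\theta',\theta)-\epsilon_m\big)\quad\text{for all }\theta.$$

Under $\theta$, it passes with probability at most $e^{-m(D_i(\theta',\theta)-\epsilon_m)}$, by Markov's inequality. Under $\theta'$, it fails with probability $O(e^{-c\sqrt m})$ for some $c>0$, by the Chernoff bound.

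For each link, fix inputs $a_e$ ("calm") and $a_e'$ ("alarm") that attain $C_e$. A perfect link is used as a noiseless binary channel. The *link test* passes if the outputs in the block satisfy

$$\sum\log\frac{V_e(y|a_e)}{V_e(y|a_e')}\ge m(\bar C_e-\epsilon_m).$$

If $a_e'$ is sent throughout, it passes with probability at most $e^{-m(\bar C_e-\epsilon_m)}$. If $a_e$ is sent throughout, it fails with probability $O(e^{-c\sqrt m})$. When $C_e=\infty$, this is because the sum equals $+\infty$ except with exponentially small probability.

*The preamble.* Each node uses $m$ observations to list the hypotheses whose data tests it passes. For $n$ rounds, nodes send their lists and intersect them with those received. Every bit is repeated $m$ times, so by Assumption 1 it is decoded with exponentially small error probability.

Each node then picks a candidate from its list, or an arbitrary one if the list is empty, and sends it in the same way. A node starts *calm* if the values decoded on all its incoming and outgoing links equal its own candidate. This is the only use of feedback.

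*The blocks.* Throughout a block, a node sends $a_e$ on each outgoing link if it is calm at the start of the block, and $a_e'$ otherwise. A calm node stays calm if it passes the data test for its candidate and all its incoming link tests. Otherwise it is alarmed for the rest of the epoch.

Let $E_m(\theta')$ be the event that node $j$ ends epoch $m$ calm with candidate $\theta'$. Under $P\in\mathcal L_{\theta^*}$, Assumption 3 and a union bound show that $E_m(\theta^*)$ fails with probability $O(me^{-c\sqrt m})$. It therefore holds for all large $m$, almost surely.

*False confirmations.* Fix $\theta'\ne\theta$ and $Q\in\mathcal L_\theta$. Let $\mathbf w$ attain $K=K_j(\theta',\theta)$, and let $N$ be the total number of nodes and links. We claim that for every finite set $I$ of epochs,

$$Q\Big(\bigcap_{m\in I}E_m(\theta')\Big)\le\prod_{m\in I}e^{-\gamma_m},\qquad\gamma_m=(m-n)^+m(K-N\epsilon_m)-n\log(m+2).\tag{11}$$

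In epoch $m$, let $S_k$ be the set of nodes that are calm with candidate $\theta'$ after $k$ blocks. On $E_m(\theta')$ we have $S_0\supseteq\dots\supseteq S_m\ni j$. There are at most $(m+2)^n$ such chains. Fix a chain for each $m\in I$, and select $(m-n)^+$ blocks $k$ in it with $S_{k-1}=S_k$.

In a selected block, every node of $S_k$ passes its data test for $\theta'$, and every link entering $S_k$ passes its link test. Each such link carries the alarm letter. Indeed, if its tail were calm, both ends would have started calm, so both candidates would equal the value decoded on that link. The tail would then belong to $S_{k-1}$.

For each node, the required data tests form an event of its own i.i.d. stream. Inequality (2) bounds the probability that all these events occur. The required link tests are events of disjoint sets of seeds, independent of the data. Hence the chosen chains have probability at most the product, over the selected blocks, of

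$$\exp\Big(-m\Big[\sum_{i\in S_k}w_i\big(D_i(\theta',\theta)-\epsilon_m\big)+\sum_{e\text{ entering }S_k}(\bar C_e-\epsilon_m)\Big]\Big)\le e^{-m(K-N\epsilon_m)}.$$

Summing over the chains proves (11).

*The beliefs.* Let $\ell_j^{(t)}(\theta',\theta)$ be the sum of $(\gamma_m-m)^+$ over the completed epochs in which $E_m(\theta')$ occurred. Expanding the product below and using (11),

$$\mathbb E_Q\,e^{\ell_j^{(t)}(\theta',\theta)}\le\mathbb E_Q\prod_m\big(1+e^{\gamma_m-m}\mathbf 1_{E_m(\theta')}\big)\le\prod_m(1+e^{-m})<2.$$

So (5) holds, and the beliefs (4) are sound. Epoch $m$ has length $m^2+O(m)$, and $\gamma_m=Km^2-o(m^2)$. Thus $\ell_j^{(t)}(\theta^*,\theta)/t\to K_j(\theta^*,\theta)$, $P$-a.s. Now (6) and part (a) give (b).

For (c), omit the preamble and let every node start each epoch calm with candidate $\theta^*$. The rest of the argument is unchanged. ■

### B. Log-belief consensus is optimal

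Now let all links be perfect, so that $K_j(\theta^*,\theta)=\sigma(\mathbf D(\theta^*,\theta))$ at every node. Let $W$ be any irreducible aperiodic stochastic matrix in which an off-diagonal entry $W_{ji}$ is positive only if $(i,j)$ is a link. Given weights $\mathbf w$ and local scores $h_i$, consider

$$\ell_j^{(t)}=\sum_iW_{ji}\Big(\ell_i^{(t-1)}+\frac{w_i}{v_i}\,h_i(X_i^{(t)})\Big),\qquad\ell_j^{(0)}=0.\tag{12}$$

With $\mathbf w=\mathbf v$ and $h_i=\lambda_i^{\theta',\theta}$ for every pair, (12) and (4) are the log-belief rule of [1], [2] with uniform priors. The factor $1/v_i$ appears in [6], [7].

To state the result on error probability, define

$$E^*=\min_{\theta\ne\theta'}\ \inf_{T_1,\dots,T_n}\ \max_{\phi\in\{\theta,\theta'\}}\ \sigma\Big(\big(D(T_i\,\|\,f_i(\cdot;\phi))\big)_{i\in[n]}\Big),$$

where $T_i$ ranges over the laws for which both divergences are finite.

**Theorem 2.** *Let $\mathcal L$ be any dependence model, let Assumptions 1–3 hold, and let the links be perfect.*

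*(a) For each ordered pair $(\theta',\theta)$, run (12) with $h_i=\lambda_i^{\theta',\theta}$ and a vector $\mathbf w\in\mathcal R$ that attains $\sigma(\mathbf D(\theta',\theta))$. The beliefs (4) are sound, and they attain all the rates in Theorem 1(b).*

*(b) With other weights, and scores that are affine in the local log-likelihood ratios, (12) yields decisions at every node whose error probability is $O(e^{-tE^*})$, uniformly over $\theta$ and $\mathcal L_\theta$.*

*(c) For each $\epsilon>0$, there are $\theta\ne\theta'$, $P\in\mathcal L_\theta$ and $Q\in\mathcal L_{\theta'}$ with the following property. For large $t$, every test of $P$ against $Q$ based on all observations up to time $t$ has error probabilities that sum to at least $e^{-t(E^*+\epsilon)}$.*

*Proof:* Unrolling (12) gives

$$\ell_j^{(t)}=\sum_iw_i\sum_{s=1}^tr_{ji}(t-s+1)\,h_i(X_i^{(s)}).\tag{13}$$

Suppose that $\psi_i(r)=\log\mathbb E_\theta e^{rh_i}$ is finite on $\mathbb R$ and that $\psi_i(1)=0$. Then $\psi_i$ is Lipschitz on $[0,1/v_i]$. Apply (1) to the whole streams. For $\mathbf w\in\mathcal R$ and $Q\in\mathcal L_\theta$, Fact 1 gives

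$$\log\mathbb E_Q\,e^{\ell_j^{(t)}}\le\sum_iw_i\sum_{k\le t}\psi_i(r_{ji}(k))=O(1),\tag{14}$$

uniformly in $t$ and $Q$.

(a) By (14), condition (5) holds. By Fact 1, the sum (13) differs from $\sum_iw_i\sum_{s\le t}h_i(X_i^{(s)})$ by at most a constant times $\max_{i,\,s\le t}|h_i(X_i^{(s)})|$. This maximum is $o(t)$ almost surely. The strong law, (6) and Theorem 1(a) complete the proof.

(b) Fix a pair $\theta\ne\theta'$. Write $P_i$ and $Q_i$ for its local laws, and $E\ge E^*$ for the corresponding infimum. The set

$$\mathcal B=\{(s\mathbf u,(1-s)\mathbf u'):s\in[0,1],\ \mathbf u,\mathbf u'\in\mathcal R\}$$

is compact and convex, and $\max\{\sigma(\mathbf x),\sigma(\mathbf y)\}=\max_{(\mathbf a,\mathbf b)\in\mathcal B}(\mathbf a\cdot\mathbf x+\mathbf b\cdot\mathbf y)$. The pairs $(\mathbf x,\mathbf y)$ with $x_i\ge D(T_i\|P_i)$ and $y_i\ge D(T_i\|Q_i)$ for some $T_1,\dots,T_n$ also form a convex set. The minimax theorem therefore gives $(\mathbf a,\mathbf b)=(s\mathbf u,(1-s)\mathbf u')\in\mathcal B$ with

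$$E=\sum_i\varphi_i,\qquad\varphi_i=\min_{T_i}\big[a_iD(T_i\|P_i)+b_iD(T_i\|Q_i)\big].$$

The minimum is attained at $T_i\propto P_i^{a_i/(a_i+b_i)}Q_i^{b_i/(a_i+b_i)}$; take $T_i=P_i$ if $a_i=b_i=0$. The scores $h_i=\log(dT_i/dP_i)$ and $h_i'=\log(dT_i/dQ_i)$ then satisfy $a_ih_i+b_ih_i'\equiv\varphi_i$.

Run (12) with $(\mathbf u,h)$ and with $(\mathbf u',h')$, obtaining $\ell$ and $\ell'$. By (13) and Fact 1, deterministically,

$$\max(\ell_j^{(t)},\ell_j'^{(t)})\ge s\ell_j^{(t)}+(1-s)\ell_j'^{(t)}=tE+O(1).$$

Node $j$ eliminates $\theta$ if $\ell_j^{(t)}\ge\ell_j'^{(t)}$, and eliminates $\theta'$ otherwise. Inequality (14) applies to $\ell$ under $\mathcal L_\theta$ and to $\ell'$ under $\mathcal L_{\theta'}$. By Markov's inequality, this comparison eliminates a true hypothesis with probability $O(e^{-tE})$. The node does this for every pair and chooses the hypothesis that survives, if there is one.

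(c) Take a pair that attains $E^*$, and laws $T_i$ for which both values of $\sigma$ are at most $E^*+\epsilon$. Let $T^b$ be the law of a block of $b$ samples per node, all independent, with node $i$ sampling from $T_i$. Let $A$ be the event that, at each node and against each of the two hypotheses, the block log-likelihood ratio exceeds its mean by at most $b\epsilon$. For large $b$, we have $T^b(A)\ge\frac12$.

Lemma 3 gives two block laws in $\mathcal L$, with the marginals of $\theta$ and of $\theta'$ respectively. Both dominate the measure $e^{-b(E^*+(n+2)\epsilon)}T^b(\cdot\cap A)$. Repeat the blocks independently to obtain $P$ and $Q$. The sum of the errors of any test is at least the mass of a common minorant, and hence at least

$$\Big(\tfrac12e^{-b(E^*+(n+2)\epsilon)}\Big)^{\lceil t/b\rceil}.$$

Taking $b$ large and rescaling $\epsilon$ proves the claim. ■

### C. Jointly memoryless observations

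The laws used in the converses couple the nodes across time. Would it help to know that the vectors $(X_1^{(t)},\dots,X_n^{(t)})$ are i.i.d., as is assumed in [2]? If their law is $P$ under $\theta^*$ and $Q$ under $\theta$, a fusion center that knows both laws rejects $\theta$ at rate $D(P\|Q)$. The best rate that it can be promised in terms of the local divergences is

$$F(\mathbf d)=\inf\{D(P\|Q):P,Q\in\mathcal L,\ D(P_i\|Q_i)\ge d_i\text{ for all }i\}.$$

This quantity involves a second set, the maximal correlation ribbon [15]. Let $\mathcal R_2$ consist of the $\mathbf w\ge0$ such that

$$\operatorname{Var}\Big(\sum_iw_ih_i(Y_i)\Big)\le\sum_iw_i\operatorname{Var}h_i(Y_i)\tag{15}$$

for all laws in $\mathcal L$ and all bounded $h_i$. Expanding (1) to second order shows that $\mathcal R\subseteq\mathcal R_2$. Put $\sigma_2(\mathbf d)=\max_{\mathbf w\in\mathcal R_2}\mathbf w\cdot\mathbf d$.

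**Theorem 3.** *For every dependence model and every $\mathbf d\in\mathbb R_+^n$,*

$$\max\{\sigma(\mathbf d),\ \log(1+\sigma_2(\mathbf d))\}\le F(\mathbf d)\le\sigma_2(\mathbf d).$$

*The ratio $F(z\mathbf d)/z$ tends to $\sigma_2(\mathbf d)$ as $z\to0$, and to $\sigma(\mathbf d)$ as $z\to\infty$. If $\mathcal R=\mathcal R_2$, then $F=\sigma$.*

*Proof:* For $\mathbf w\in\mathcal R$, the Donsker–Varadhan formula and (1) give $D(P\|Q)\ge\sum_iw_i(\mathbb E_Ph_i-\log\mathbb E_Qe^{h_i})$. Optimizing each $h_i$ gives $F\ge\sigma$. For the limit $z\to\infty$, let $Q$ be the law from Lemma 2 with $t=z$, and let $P$ be the point mass at $(1,\dots,1)$. The other limit follows from the two remaining bounds.

*The logarithmic bound.* Let $\mathbf w\in\mathcal R_2$ and $\Delta=D(P\|Q)<\infty$. For $0<s<1$, write $p,q$ for the densities and put

$$m=(1-s)p+sq,\qquad J(s)=\int\frac{(p-q)^2}{m}.$$

Define $m_i$ and $J_i$ in the same way from the marginals. The derivative in $s$ of $p\log(p/m)-p+m$ is $s(p-q)^2/m$. This gives the known identity [19]

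$$g(s):=D(p\|m)=\int_0^suJ(u)\,du.$$

Let $h=\sum_iw_i(p_i-q_i)/m_i$ and $\kappa=\sum_iw_iJ_i(s)$. Then $\int hm=0$ and $\mathbb E_Ph-\mathbb E_Qh=\kappa$. Applying (15) under both $P$ and $Q$,

$$\int h^2m=(1-s)\operatorname{Var}_Ph+s\operatorname{Var}_Qh+s(1-s)\kappa^2\le\kappa+s(1-s)\kappa^2.$$

Cauchy–Schwarz gives $\kappa^2\le J\int h^2m$, so $\kappa\,(1-s(1-s)J)\le J$. By Jensen's inequality,

$$1-s(1-s)J=\int\frac{pq}m\ge e^{g(s)-\Delta}.$$

Thus $s\kappa\le g'(s)e^{\Delta-g(s)}$. Integrating over $s$ gives $\sum_iw_iD(P_i\|Q_i)\le e^\Delta-1$.

*The upper bound.* Consider Gaussian pairs $N(\boldsymbol\mu,\Sigma)$ and $N(0,\Sigma)$, where $\Sigma\succ0$ is the covariance of a tuple of bounded random vectors with law in $\mathcal L$. Let $\tau_2(\mathbf d)$ be the infimum of their divergence, subject to local divergences of at least $d_i$. This function is finite, nondecreasing and positively homogeneous. It is subadditive by independent repetition. Let $\mathbf w$ be its supporting vector at $\mathbf d$, from Lemma 1.

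For scalar tuples we obtain $\sum_iw_i\mu_i^2/\Sigma_{ii}\le\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu$. Taking $\boldsymbol\mu=\Sigma\mathbf w$ and using Cauchy–Schwarz,

$$(\mathbf w^\top\Sigma\mathbf w)^2=\Big(\sum_iw_i\mu_i\Big)^2\le\Big(\sum_iw_i\Sigma_{ii}\Big)\,\mathbf w^\top\Sigma\mathbf w.$$

This is (15). Singular covariances are covered by adding vanishing private noise. Hence $\mathbf w\in\mathcal R_2$ and $\tau_2(\mathbf d)\le\sigma_2(\mathbf d)$.

It remains to show that $F\le\tau_2$. Given a feasible Gaussian pair, let each node form the centered and normalized sum of $k$ independent copies of its entry in the bounded tuple. Under $P$ it adds $(1+\epsilon)\boldsymbol\mu_i$, and under $Q$ it adds nothing. It then quantizes to a finite grid. Both laws lie in $\mathcal L$.

As $k\to\infty$, the cell probabilities converge to their positive Gaussian values, so the divergences converge too. Quantization cannot increase the joint divergence. On a fine enough grid, the limiting local divergences exceed $d_i$ whenever $d_i>0$. Thus $F(\mathbf d)$ is at most $(1+\epsilon)^2$ times the divergence of the Gaussian pair. ■

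## IV. Examples

The links are perfect in the first three examples. We use two published inequalities, stated for nonnegative functions $g_i$.

**Fact 2** (Finner [20])**.** *Let each $g_i$ depend on a subset of a finite family of independent sources. If, for every source, the weights $w_i\in[0,1]$ of the functions that depend on it sum to at most $1$, then $\mathbb E\prod_ig_i^{w_i}\le\prod_i(\mathbb Eg_i)^{w_i}$.*

**Fact 3** (Theorem 1(i) in [21])**.** *The same conclusion holds for functions $g_i(N_i)$ of jointly Gaussian vectors $N_1,\dots,N_n$, provided that (15) holds for all linear functions of the $N_i$.*

Fact 3 extends to countable Gaussian families by martingale convergence, and to their local processings by Jensen's inequality.

### A. Shared sources

Suppose that the streams are generated from independent sources, each of which reaches at most $k\le n$ nodes. By Fact 2, $\mathbf w\in\mathcal R$ whenever any $k$ of its entries sum to at most $1$. Giving $k$ nodes a common random sign shows that this condition is necessary even for (15). Thus $\mathcal R=\mathcal R_2$, and

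$$\sigma(\mathbf D)=\max\Big\{\max_iD_i,\ \frac1k\sum_iD_i\Big\}.$$

For $k=1$ this is the centralized rate for independent nodes. For $k=n$ nothing is known about the dependence, and the rate of [5] cannot be improved by any sound protocol.

### B. Correlated noise

Suppose that node $i$ obtains its stream by processing Gaussian noise $N_i$ in any way. The noises are jointly Gaussian, and linear functions of two different nodes' noises have correlation at most $\rho\in(0,1)$.

Equicorrelated noise is the worst case in (15). By Fact 3, both ribbons consist of the $\mathbf w\ge0$ for which

$$(1-\rho)\sum_iw_i^2a_i^2+\rho\Big(\sum_iw_ia_i\Big)^2\le\sum_iw_ia_i^2\quad\text{for all }\mathbf a.$$

By Cauchy–Schwarz, this set is

$$\mathcal R=\mathcal R_2=\Big\{\mathbf w\in[0,1]^n:\sum_i\frac{\rho w_i}{1-(1-\rho)w_i}\le1\Big\}.$$

When all $D_i$ equal $D$, symmetry and convexity give the optimal rate $nD/(1+(n-1)\rho)$. The familiar effective sample size is therefore the exact exponent, whatever the local likelihoods are.

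### C. Dependence between neighbors only

Let $\Gamma$ be a graph on the nodes. "Only neighbors in $\Gamma$ are dependent" can mean three things, and each gives a classical graph parameter [22] weighted by the local divergences.

*Sources shared by cliques.* As in Example A, the ribbon is given by $\sum_{i\in U}w_i\le1$ for all cliques $U$. The rate is the fractional packing number $\alpha^*(\Gamma,\mathbf D)$.

*Gaussian noise, uncorrelated between non-neighbors.* For linear functions, (15) says that $\sum_iw_i\mathbf u_i\mathbf u_i^\top\preceq I$ whenever the $\mathbf u_i$ are unit vectors that are orthogonal for non-neighbors. This defines the theta body of $\Gamma$. By Fact 3, the rate is the Lovász number $\vartheta(\Gamma,\mathbf D)$.

*Any law under which disjoint sets with no edge between them are independent.* The rate is $\alpha(\Gamma,\mathbf D)$, the largest weight of a stable set. The lower bound holds because indicators of stable sets lie in $\mathcal R$, as in [23], [24].

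For the upper bound, let $\beta=1/(2n)$ and $\nu(U)=\beta^{|U|}e^{-\alpha(\Gamma[U],\mathbf d)}$. Since $\alpha$ increases with $U$,

$$\sum_{U'\supseteq U}(-1)^{|U'\setminus U|}\nu(U')\ge\nu(U)\big(2-(1+\beta)^n\big)\ge0.$$

By inclusion–exclusion, there are bits $Z_i$ with $\Pr(Z_i=1\text{ for all }i\in U)=\nu(U)$. Their law lies in the model, because $\nu$ is multiplicative over sets with no edge between them. Now (2) gives $\beta^ne^{-\alpha(\Gamma,\mathbf d)}\le e^{-\mathbf w\cdot\mathbf d}$. Scaling $\mathbf d$ yields $\mathbf w\cdot\mathbf d\le\alpha(\Gamma,\mathbf d)$.

On the pentagon with equal divergences $D$, the three optimal rates are $\frac52D$, $\sqrt5\,D$ and $2D$. The rule of [1] has rate $D$ for every choice of $W$. The gap between the first and third models on the pentagon was observed in [24, Example 2.7].

### D. A noisy link

Take two nodes with arbitrary dependence, so that $\mathcal R=\{\mathbf w\ge0:w_1+w_2\le1\}$. Suppose that $0<D_1<D_2$, and that the link from node 2 to node 1 has $0<C<D_2$. Then

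$$K_1=\max_{\mathbf w\in\mathcal R}\big[w_1D_1+\min(w_2D_2,C)\big]=C+\Big(1-\frac C{D_2}\Big)D_1.$$

Bounding each cut separately gives $\min(D_2,D_1+C)$, which is strictly larger. For $(D_1,D_2,C)=(1,2,1)$, the two values are $3/2$ and $2$. The maximum and minimum in (7) therefore cannot be exchanged.

## V. Discussion and Future Work

Formula (7) separates three things. The likelihoods enter only through the local divergences, the dependence only through the ribbon, and the network only through its cuts. With perfect links, the position of a well-informed node has no effect on the optimal exponent, and no protocol improves on weighted log-belief consensus. The nodes need the table of divergences and the ribbon to set their parameters, and the link constants when links are noisy. They never need one another's likelihood functions.

Three questions remain open here. First, on noisy links without feedback, Theorem 1(c) attains the optimum for one true hypothesis at a time. We have not determined the trade-off between different true hypotheses. Second, Theorem 2 gives the minimax error exponent only for perfect links. Third, for jointly memoryless observations, Theorem 3 concerns guarantees in terms of the divergences alone. Particular likelihoods may allow more, and when $\mathcal R\ne\mathcal R_2$ we know $F$ exactly only in the limits of weak and strong signals.

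## Appendix

**Lemma 1.** *Let $\tau:\mathbb R_+^n\to\mathbb R_+$ be nondecreasing, subadditive and positively homogeneous. For each $\mathbf d\ge0$, there is $\mathbf w\ge0$ with $\mathbf w\cdot\mathbf d=\tau(\mathbf d)$ and $\mathbf w\cdot\mathbf x\le\tau(\mathbf x)$ for all $\mathbf x\ge0$.*

*Proof.* The function $\mathbf x\mapsto\tau(\mathbf x^+)$ is sublinear and nondecreasing on $\mathbb R^n$. Take a subgradient at $\mathbf d$. ∎

**Lemma 2.** *Fix $\mathbf d\ge0$ and $\epsilon>0$. For all large $t$, there are bits $(Z_1,\dots,Z_n)$ with law in $\mathcal L$ such that*

$$\Pr(Z_i=1)\le e^{-td_i}\ \text{ for all }i,\qquad\Pr(Z_1=\dots=Z_n=1)\ge e^{-t(\sigma(\mathbf d)+\epsilon)}.$$

*Proof.* Let $\tau_0(\mathbf x)$ be the infimum of $-\log\Pr(Z_1=\dots=Z_n=1)$ over bits with law in $\mathcal L$ and $\Pr(Z_i=1)\le e^{-x_i}$. This function is nondecreasing, and independent bits show that $\tau_0(\mathbf x)\le\sum_ix_i$. Multiplying two independent tuples entrywise shows that it is subadditive. By Fekete's lemma,

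$$\tau(\mathbf x):=\lim_{t\to\infty}\frac{\tau_0(t\mathbf x)}t=\inf_{t>0}\frac{\tau_0(t\mathbf x)}t$$

exists, and it satisfies the conditions of Lemma 1. Let $\mathbf w$ be its supporting vector at $\mathbf d$. It suffices to show that $\mathbf w\in\mathcal R$, since then $\tau(\mathbf d)\le\sigma(\mathbf d)$.

The inequality $\mathbf w\cdot\mathbf x\le\tau(\mathbf x)\le\tau_0(\mathbf x)$, applied to indicators of local events, gives (2) for this $\mathbf w$. Now let each $h_i$ take finitely many values. Let $H_i$ be the sum of $h_i(Y_i)$ over $k$ independent copies of a tuple with law in $\mathcal L$. The vector $\mathbf H$ takes polynomially many values $\mathbf y$, so (2) gives

$$\big(\mathbb Ee^{\sum_iw_ih_i}\big)^k=\sum_{\mathbf y}e^{\mathbf w\cdot\mathbf y}\Pr(\mathbf H=\mathbf y)\le\sum_{\mathbf y}\prod_i\big(e^{y_i}\Pr(H_i=y_i)\big)^{w_i}\le\mathrm{poly}(k)\prod_i\big(\mathbb Ee^{h_i}\big)^{kw_i}.$$

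Taking $k$-th roots and letting $k\to\infty$ gives (1). Uniform approximation extends it to all bounded $h_i$. ∎

**Lemma 3.** *Fix $\mathbf d\ge0$ and $\epsilon>0$, and let $t$ be large enough for Lemma 2. Let $Y$ have a law in $\mathcal L$ with marginals $T_i$, and let $Q_i$ be laws with $T_i\ll Q_i$. Put $A_i=\{\log(dT_i/dQ_i)\le td_i\}$. Using fresh randomness, one can construct a tuple $Y'$ and an event $H$ such that:*

1. *$Y'$ has a law in $\mathcal L$, with marginals $Q_i$;*
2. *$H$ depends only on the fresh randomness, and $\Pr(H)\ge e^{-t(\sigma(\mathbf d)+\epsilon)}$;*
3. *$Y'=Y$ whenever $H$ occurs and $Y_i\in A_i$ for all $i$.*

*Proof.* Draw $Z$ from Lemma 2, independently of everything else, and let $H=\{Z_1=\dots=Z_n=1\}$. If $Z_i=1$ and $Y_i\in A_i$, set $Y_i'=Y_i$. Otherwise, draw $Y_i'$ privately from the normalization of

$$Q_i-\Pr(Z_i=1)\,T_i(\cdot\cap A_i).$$

This measure is nonnegative, because $\Pr(Z_i=1)\le e^{-td_i}$ and $dT_i/dQ_i\le e^{td_i}$ on $A_i$. Its mass equals the probability of the second case. Hence $Y_i'\sim Q_i$. Finally, $Y'$ is a local processing of the independent tuples $Y$ and $Z$, so its law lies in $\mathcal L$. ∎

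## References

[1] A. Lalitha, A. Sarwate, and T. Javidi, "Social learning and distributed hypothesis testing," in *Proc. IEEE ISIT*, 2014.

[2] A. Lalitha, T. Javidi, and A. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

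[7] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[8] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[9] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[10] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[11] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[12] Y. H. Ling and J. Scarlett, "Maxflow-based bounds for low-rate information propagation over noisy networks," arXiv:2304.02226, 2023.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

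[14] C. Nair, "Equivalent formulations of hypercontractivity using information measures," in *Proc. Int. Zurich Seminar on Communications*, 2014.

[15] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inf. Transm.*, vol. 12, 1976.

[17] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[18] V. Vovk and R. Wang, "E-values: Calibration, combination and applications," *Ann. Statist.*, vol. 49, 2021.

[19] T. Nishiyama and I. Sason, "On relations between the relative entropy and χ²-divergence, generalizations and applications," *Entropy*, vol. 22, 2020.

[20] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

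[21] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures & Algorithms*, vol. 24, 2004.

[24] C. Pelekis, J. Ramon, and Y. Wang, "Hölder-type inequalities and their applications to concentration and correlation bounds," arXiv:1511.07204, 2015.
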